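\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ts}{\mathrel{:\!-}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\AT}{\mathrm{AT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Gibbs Sampling for Weighted Rules Mixes Optimally\\ up to Square-Root Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a DeepDive program, a rule with $m$ satisfied groundings has weight
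proportional to $g(m)$, where the function $g$ is called the semantics.
Shin et al.\ showed that Gibbs sampling on voting programs takes
$\Theta(n\log n)$ steps under the Logical and Ratio semantics and can take
$2^{\Theta(n)}$ steps under the Linear semantics. We locate the boundary of
fast convergence among all concave semantics. Voting programs mix in
$O(n\log n)$ steps for all bounded weights if and only if
$g(m)=o(\sqrt{m\log\log m})$, and then each of them has mixing time
$(\frac12+o(1))n\log n$. Programs of bounded hierarchy width and fan-out mix
in $O(n\log n)$ steps if and only if $g(m)=O(\sqrt m)$. Even for Ratio, the
previous bound for these programs was a polynomial whose degree grows with
the weights. The upper bounds rest on a stability theorem for approximate
tensorization of entropy under unbounded perturbations.
\end{abstract}

\section{Introduction}

Systems for knowledge base construction turn weighted rules into a factor
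graph and estimate its marginals by Gibbs sampling. The designer of such a
system must decide how much $m$ pieces of support for a fact should count.
DeepDive~\cite{shin} offers three choices: Logical, with
$g(m)=\mathbf 1\{m>0\}$; Ratio, with $g(m)=\log(1+m)$; and Linear, with
$g(m)=m$. The main theoretical result of Shin et
al.~\cite[Appendix~A]{shin} shows that the choice governs the cost of
inference. For a program in which $n$ uncertain tuples vote on one fact, the
first two choices give mixing time $\Theta(n\log n)$, and the third gives
$2^{\Theta(n)}$ in the worst case.

This leaves the whole range between $\log m$ and $m$ undecided. It also
leaves open whether an unbounded semantics remains fast when rules are
stacked in a hierarchy. We answer both questions.

\paragraph*{Voting Programs}
The relevant quantity is $\Lambda(n)=\max_{1\le m\le n}g(m)^2/m$. Every
voting program with bounded weights mixes in
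$\frac12n\log n+ne^{O(\Lambda(n))}$ steps, and some need
$ne^{\Omega(\Lambda(n))}$ steps. Hence $O(n\log n)$ mixing holds for all
weights exactly when $g(m)=o(\sqrt{m\log\log m})$. In that range we also
find the leading constant for every instance. For Logical and Ratio, the
bound $\Theta(n\log n)$ becomes $\frac12n\log n+O(n)$.

\paragraph*{Hierarchical Programs}
Suppose that the hierarchy width is bounded and that each variable occurs in
boundedly many groundings of each rule. Then $O(n\log n)$ mixing holds
exactly when $g(m)=O(\sqrt m)$. The upper bound allows rule weights of any
fixed size, overlapping bodies, and arbitrary evidence and unary weights.
Without the restriction on groundings, it holds exactly when $g$ is bounded.

\paragraph*{Outline}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:results}
states the results. Appendix~\ref{app:tool} proves the stability theorem.
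Appendix~\ref{app:proofs} derives the upper and lower bounds.

\subsection*{Related Work}

\noindent\textbf{Gibbs Sampling for Weighted Rules}
The closest work after~\cite{shin} is by De Sa, Zhang, Olukotun, and
R\'e~\cite{desa}. They treat the same three semantics for voting and
introduce hierarchy width. For a Boolean factor graph of hierarchy width $h$
with $N$ factors, each of range at most $M$, they prove
$\tmix\le(\log4+n\log2+NM)\,n\,e^{3hM}$. A rule of weight $\omega$ can have
range of order $\omega g(n)$. For polynomial $N$, their bound is therefore
$n^{O(1+h\omega)}$ for Ratio and $e^{O(\sqrt n)}$ for $g(m)=\sqrt m$.
Comparison in the style of Holley and Stroock~\cite{hs} also pays
exponentially in the range. Our bounds depend on the squared gradient of a
factor instead.

\medskip\noindent\textbf{Unbounded Perturbations}
For diffusions, Aida and Shigekawa~\cite{as} showed that log-Sobolev
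inequalities survive perturbations with a suitably integrable gradient. We
borrow the plan of that work and of Aida~\cite{aida}: prove an inequality
with an additive defect, prove a spectral gap, and remove the defect as in
Rothaus's lemma~\cite{rothaus}. However, our programs satisfy no uniform
log-Sobolev inequality, because a lopsided vote makes its head almost
deterministic. We therefore work with approximate tensorization of
entropy~\cite{cmt} and prove a Rothaus lemma for it. We also use Herbst's
argument and one-sided gradient conditions from the entropy
method~\cite{blm}, and dyadic truncation as in~\cite{bcls}.

\medskip\noindent\textbf{Cutoff}
Sharp leading constants are known for the high-temperature Curie--Weiss
model~\cite{llp} and for general mean-field block models~\cite{jonasson}.
Those results concern smooth interactions among large blocks of variables,
whereas in a voting program one variable sets the sign of the whole
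interaction. We handle the variables that have not been resampled by the
$L^2$ computation of Miller and Peres~\cite{mp}.

\section{Gibbs Sampling for Weighted Rules}\label{sec:model}

We use the model of~\cite{shin}, with a general function $g$.

\subsection{Semantics of a Program}

A \emph{semantics} is a nondecreasing concave function $g$ on
$\{0,1,2,\dots\}$ with $g(0)=0$ and $0<g(1)\le1$. The last inequality is only
a normalization. We write
\[
 \Lambda(n)=\max_{1\le m\le n}\frac{g(m)^2}{m}\ \ge\ g(1)^2 .
\]

A (ground) \emph{program} has a set $V$ of $n\ge3$ Boolean query variables,
a \emph{unary weight} $a_v$ for each $v\in V$, any number of evidence
variables with fixed values, and finitely many rules. A \emph{rule} $\gamma$
has a weight $w_\gamma$, a head variable, and a finite list of
\emph{groundings}. Each grounding is a conjunction of variables other than
the head. In a world $x\in\{0,1\}^V$, let $N_\gamma(x)$ be the number of
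satisfied groundings. Let $\sigma_\gamma(x)$ be $1$ if the head is true and
$-1$ otherwise. The program defines the distribution
\[
 \pi(x)\ \propto\ \exp\Big(\sum_{v\in V}a_vx_v
 +\sum_\gamma w_\gamma\,\sigma_\gamma(x)\,g(N_\gamma(x))\Big).
\]
The \emph{body length} is the largest number of variables in a grounding.
The \emph{fan-out} is the largest number of groundings of one rule that
contain the same query variable.

\begin{example}\label{ex:levels}
Consider the Datalog rules
\[
 q(i)\ts \mathit{Up}(i,j),\qquad q(i)\ts \mathit{Down}(i,j),\qquad p()\ts q(i).
\]
They ground to two rules for each $i$, which vote on $q(i)$, and one rule in
which the facts $q(i)$ vote on $p()$. The body length and fan-out are $1$.
\end{example}

\subsection{Inference}

One step of Gibbs sampling selects $v\in V$ uniformly and resamples $x_v$
from $\pi$ given the other variables. Let $P$ be the transition matrix.

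\begin{definition}
For $0<\eps<1$, the \emph{mixing time} $\tmix(\eps)$ is the least $k$ such
that $\|P^k(x,\cdot)-\pi\|_{\mathrm{tv}}\le\eps$ for all $x$. We write
$\tmix=\tmix(1/4)$.
\end{definition}

\section{Convergence Results}\label{sec:results}

We study the two families of programs that appear in~\cite{shin}.
Figure~\ref{fig:rates} compares special cases of our results with earlier
bounds.

\begin{figure}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
Problem & Semantics & From \cite{shin,desa} & This paper\\
\hline
Voting & Logical, Ratio & $\Theta(n\log n)$ & $\frac12n\log n+O(n)$\\
 & $m^\alpha$, $0<\alpha\le1/2$ & $\exp(O(n^\alpha))$ & $\frac12n\log n+O(n)$\\
 & $m^\alpha$, $1/2<\alpha<1$ & $\exp(O(n^\alpha))$ & $\exp(\Theta(n^{2\alpha-1}))$\\
 & Linear & $\exp(\Theta(n))$ & $\exp(\Theta(n))$\\
\hline
Hierarchical, & Ratio & $n^{O(1+h\omega)}$ & $O(n\log n)$\\
bounded fan-out & $\sqrt m$ & $\exp(O(\sqrt n))$ & $O(n\log n)$\\
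\hline
\end{tabular}
\caption{Worst-case mixing times with weight bound $\omega$ and hierarchy
width $h$. The first two entries of the last column hold for every instance.}
\label{fig:rates}
\end{figure}

\paragraph*{Voting Programs}
A \emph{voting program} has two rules with a common head $Q$. Their
groundings are distinct single variables, called voters. Any variable may be
evidence, and there may be further variables that have only unary weights.
We write $U$ and $D$ for the disjoint sets of query variables that vote in
the two rules. Unlike the upper bound proof in~\cite{shin}, ours does not
assume that $|U|$ and $|D|$ are $\Omega(n)$. The program is
\emph{$\omega$-bounded} if all rule weights and unary weights lie in
$[-\omega,\omega]$.

\begin{proposition}\label{prop:voting}
Fix a semantics $g$ and $\omega>0$. There are constants $C$, depending only
on $\omega$ and $g(1)$, and $C_\eps$, depending also on $\eps$, such that the
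following hold for all $n\ge3$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] Every $\omega$-bounded voting program has
\[
 \tmix(\eps)\le\tfrac12n\log n+e^{C\Lambda(n)}\,n\log(2/\eps).
\]
\item[(b)] If $\Lambda(n)\le n^{1/3}$, every $\omega$-bounded voting program has
\[
 \tmix(\eps)\ge\tfrac12n\log\big(n/\Lambda(n)\big)-C_\eps n.
\]
\item[(c)] Some $\omega$-bounded voting program has
\[
 \tmix\ge\tfrac n2\exp\big(\min(\omega,\omega^2)\,\Lambda(n)/96\big).
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:voting}
The following are equivalent.
\begin{enumerate}
\item[(i)] $g(m)=o(\sqrt{m\log\log m})$.
\item[(ii)] For every $\omega$ and $\eps$, the $\omega$-bounded voting
programs have $\tmix(\eps)=(\frac12+o(1))n\log n$, uniformly over programs.
\item[(iii)] For every $\omega$, the $\omega$-bounded voting programs have
$\tmix=O(n\log n)$.
\end{enumerate}
If $g(m)=O(\sqrt m)$, then moreover $\tmix(\eps)=\frac12n\log n+O(n)$.
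\end{corollary}

\begin{proof}
Condition (i) says that $\Lambda(n)=o(\log\log n)$. It gives (ii) by parts
(a) and (b), and (ii) implies (iii). If (i) fails, then
$\Lambda(n)\ge c\log\log n$ for some $c>0$ and infinitely many $n$. For large
$\omega$, part (c) then gives $\tmix\ge\frac n2\log^2n$ for these $n$. The
last claim is (a) and (b) with $\Lambda$ bounded.
\end{proof}

\paragraph*{Hierarchical Programs}
We use the width of~\cite{desa}, except that unary weights are not counted.
Discard the rules that involve no query variable, and join each other rule to
the query variables in its head and groundings.

\begin{definition}
A program with no rules has \emph{hierarchy width} $0$. The width of a
disconnected program is the largest width of a component. The width of a
connected program with at least one rule is $1$ plus the least width that can
be obtained by deleting one rule.
\end{definition}

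Voting programs have width at most $2$, and Example~\ref{ex:levels} has width
at most $3$. More generally, the hierarchical templates of~\cite{desa} have
bounded width on every database.

\begin{proposition}\label{prop:hier}
Fix a semantics $g$, a real $\omega>0$, and integers $h,d\ge2$ and
$\ell\ge1$. Consider the programs with rule weights in $[-\omega,\omega]$,
hierarchy width at most $h$, body length at most $d$, and arbitrary unary
weights and evidence.
\begin{enumerate}
\item[(a)] Restrict the fan-out to be at most $\ell$. If $g(m)=O(\sqrt m)$,
then every such program has $\tmix(\eps)\le Cn\log(n/\eps)$, where $C$ depends
only on $g,\omega,h,d,\ell$. For every other $g$, the worst-case value of
$\tmix/(n\log n)$ tends to infinity.
\item[(b)] With unrestricted fan-out, the same two statements hold with the
condition $g(m)=O(1)$ in place of $g(m)=O(\sqrt m)$.
\end{enumerate}
\end{proposition}

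The main content is the upper bound in (a). The upper bound in (b) also
follows from standard comparison with bounded perturbations~\cite{hs,cmt},
and we include it to complete the classification.

Shin et al.\ assert, without a written proof, a near-linear bound under
Logical and Ratio for hierarchical rules whose bodies do not overlap. Suppose
this means that no query variable occurs in two groundings. For a
nonrecursive Datalog program without weight tying, the ground program is then
a rooted forest. Deleting rules from the roots downward shows that its width
is at most the number of Datalog rules, so Proposition~\ref{prop:hier}(a)
gives $O(n\log n)$ mixing. On the other hand, it is not enough that different
rules use different body relations.

\begin{example}\label{ex:join}
Take $q()\ts\mathit{Pro}(),R(j)$ with weight $\omega$ and
$q()\ts\mathit{Con}(),S(j)$ with weight $-\omega$. Let $R$ and $S$ each
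consist of $m$ true evidence tuples. Add $n-3$ isolated query variables, and
set all unary weights to zero. For $m=n$ the ground program has size $O(n)$.
Under Ratio it has $\tmix\ge n^{1+\omega}/8$, by Theorem~\ref{thm:lbhier}.
\end{example}

\section{Conclusion}

A semantics can grow as fast as $\sqrt m$ without changing the order of the
mixing time, both for voting programs and for hierarchical programs of
bounded fan-out. For hierarchical programs this is the exact limit. A single
vote tolerates a further factor of $o(\sqrt{\log\log m})$ and no more. We have
not optimized the constants: those in the exponents of
Proposition~\ref{prop:voting} do not match, and our proof of
Proposition~\ref{prop:hier} gives a tower of exponentials in $h$. Our
dichotomies classify semantics. A classification of individual Datalog
programs remains open.

\appendix

\section{Stability of Entropy Tensorization}\label{app:tool}

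Our upper bounds build a program one rule at a time. This appendix shows that
adding a rule preserves entropy tensorization, however large the range of the
rule may be.

\subsection{Definitions and Statement}

Let $\mu$ be a strictly positive distribution on $\{0,1\}^V$. We write
$\mu[f]$ for expectation and $\Ent_\mu f=\mu[f\log f]-\mu[f]\log\mu[f]$. The
symbols $\mu_v$, $\Var_v$, and $\Ent_v$ denote expectation, variance, and
entropy conditional on all variables except $v$. A \emph{$v$-edge} is a pair
of worlds that differ only at $v$. Put
\[
 \cI_\mu(f)=\sum_v\mu[\Ent_vf],\qquad
 \cE_\mu(\phi)=\sum_v\mu[\Var_v\phi]
 =\sum_{\text{edges }\{x,y\}}c_\mu(x,y)\,(\phi(x)-\phi(y))^2,
\]
where $c_\mu(x,y)=\mu(x)\mu(y)/(\mu(x)+\mu(y))$. The conductance $c_\mu(x,y)$
is increasing in $\mu(x)$ and $\mu(y)$ and is at most their minimum.

We say that $\mu$ satisfies \emph{approximate tensorization} $\AT(A)$ if
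$\Ent_\mu f\le A\,\cI_\mu(f)$ for all $f\ge0$. We use the following standard
facts~\cite{blm,cmt}. Product distributions satisfy $\AT(1)$, and a product of
distributions that satisfy $\AT(A)$ satisfies $\AT(A)$. Linearizing $\AT(A)$
gives $\Var_\mu\phi\le A\,\cE_\mu(\phi)$. Since
$\Ent_\mu(\mu_vf)=\Ent_\mu f-\mu[\Ent_vf]$ and entropy is convex, $\AT(A)$
also implies that the Gibbs sampler $P$ of $\mu$ contracts relative entropy:
\begin{equation}\label{eq:decay}
 \KL(\rho P\|\mu)\le\big(1-\tfrac1{An}\big)\KL(\rho\|\mu).
\end{equation}
Let $D_2(\nu\|\mu)=\log\mu[(\nu/\mu)^2]$. We need the entropy inequality and
one consequence of it:
\begin{align}
 \rho[u]&\le\KL(\rho\|\nu)+\log\nu[e^u],\label{eq:dv}\\
 \KL(\rho\|\mu)&\le2\,\KL(\rho\|\nu)+D_2(\nu\|\mu).\label{eq:tri}
\end{align}
The second follows from the first with $u=\log(\nu/\mu)$.

Finally, let $\psi(y,z)=y\log(y/z)-y+z$. For every constant $z>0$,
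\begin{equation}\label{eq:var}
 \Ent_\mu f=\mu[\psi(f,z)]-\psi(\mu[f],z)\le\mu[\psi(f,z)].
\end{equation}
Moreover,
\begin{equation}\label{eq:psi}
 (\sqrt y-\sqrt z)^2\le\psi(y,z)\le\big(2+\log_+(y/z)\big)(\sqrt y-\sqrt z)^2.
\end{equation}
To check this, put $r=\sqrt{y/z}$. The lower bound follows from
$\log r\ge1-1/r$. The upper bound follows from $\log r\le2(r-1)/(r+1)$ when
$r\le1$, and from $\log r\le(r-1/r)/2$ when $r\ge1$. The lower bound gives
$\cE_\mu(\sqrt f)\le\cI_\mu(f)$.

\begin{definition}
A function $G$ on $\{0,1\}^V$ is \emph{$(b,K)$-tame} if there are functions
$\kappa_v\ge0$ with $\sum_v\kappa_v\le K$ everywhere such that, on every
$v$-edge $\{x,y\}$,
\[
 |G(x)-G(y)|\le b\qquad\text{and}\qquad
 (G(x)-G(y))^2\le\kappa_v(x)+\kappa_v(y).
\]
\end{definition}

For such $G$ and any function $u\ge0$, the bound
$c_\mu(x,y)\le\min(\mu(x),\mu(y))$ gives
\begin{equation}\label{eq:tame}
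 \sum_{\text{edges }\{x,y\}}c_\mu(x,y)\,(G(x)-G(y))^2\min(u(x),u(y))\le K\mu[u].
\end{equation}

\begin{theorem}[Adding a Rule]\label{thm:add}
Let $A,K\ge1$. Suppose that $\mu$ satisfies $\AT(A)$ and $G$ is $(b,K)$-tame.
Let $\sigma$ be either a constant sign or $2x_q-1$ for a variable $q$ on which
$G$ does not depend. Put $F=\sigma\,(G-\mu[G])$ and $\nu\propto e^F\mu$. Then,
for a constant $C$ that depends only on $A$ and $b$, the distribution $\nu$
satisfies $\AT(e^{CK})$, and $D_2(\nu\|\mu)$ and $D_2(\mu\|\nu)$ are at most
$CK$.
\end{theorem}

\subsection{Removing a Defect}

In this subsection all quantities refer to a strictly positive distribution
$\nu$ that satisfies, for some $A,B\ge0$, the \emph{defective} inequality
\begin{equation}\label{eq:def}
 \Ent f\le A\,\cI(f)+B\,\nu[f]\qquad\text{for all }f\ge0.
\end{equation}
The usual way to remove $B$ is to truncate $f$, but truncation at a prescribed
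level can increase $\cI(f)$ by an unbounded factor. We choose the level by
maximizing a tail integral instead.

\begin{lemma}\label{lem:rothaus}
For all $f\ge0$, we have $\Ent f\le A\,\cI(f)+(16B+20)\Var\sqrt f$.
\end{lemma}

\begin{proof}
By continuity and homogeneity, assume $f>0$ and $\nu[f]=1$. Let $j_s(y,z)$ be
$|y-s|$ if $s$ lies strictly between $y$ and $z$, and $0$ otherwise. Then
$\psi(y,z)=\int_0^\infty j_s(y,z)\,ds/s$. Define
\[
 m(s)=\nu[(f-s)_+],\qquad J(s)=\sum_v\nu[j_s(f,\nu_vf)],\qquad
 R(t)=\int_t^\infty\big(m(s)-AJ(s)\big)\frac{ds}s .
\]
Note that $\cI(f)=\int_0^\infty J(s)\,ds/s$. We claim that
\begin{equation}\label{eq:claim}
 R(4)\le(2B+1)\,m(4).
\end{equation}
We may assume $R(4)>0$. The function $R$ is continuous and vanishes for
$t\ge\max f$, so it has a maximizer $t$ on $[4,\infty)$, and $t<\max f$. Put
$u=m(t)\in(0,1]$ and $T(y)=u+(y-t)_+$. Then $\nu[T(f)]=2u$. A shift of the
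integration variable gives
\[
 \psi(T(y),T(z))=\int_t^\infty\frac{j_s(\max(y,t),\max(z,t))}{s-t+u}\,ds
 \le\int_t^\infty\frac{j_s(y,z)}{s-t+u}\,ds .
\]
Apply \eqref{eq:var} to each conditional entropy with the constant
$T(\nu_vf)$, and to the full entropy with the constant $u$. This yields
\[
 \cI(T(f))\le\int_t^\infty\frac{J(s)\,ds}{s-t+u},\qquad
 \Ent T(f)=\int_t^\infty\frac{m(s)\,ds}{s-t+u}-\psi(2u,u).
\]
Let $r(s)=s/(s-t+u)$, which decreases to $1$ on $[t,\infty)$. Since
$\psi(2u,u)\le u$, inequality \eqref{eq:def} for $T(f)$ and an integration by
parts give
\[
 (2B+1)u\ \ge\ -\int_t^\infty R'(s)r(s)\,ds
 =R(t)r(t)+\int_t^\infty R(s)r'(s)\,ds\ \ge\ R(t).
\]
The last step uses $R(s)\le R(t)$ and $r'\le0$. As $R(4)\le R(t)$ and
$u\le m(4)$, this proves \eqref{eq:claim}.

Now split the integral for $\Ent f=\nu[\psi(f,1)]$ at $s=4$:
\[
 \Ent f=\nu\Big[\int_0^4j_s(f,1)\frac{ds}s\Big]+\int_4^\infty m(s)\frac{ds}s .
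\]
Where $f\le4$, the inner integral equals $\psi(f,1)\le4(\sqrt f-1)^2$, by
\eqref{eq:psi}. Where $f>4$, we have $f\le4(\sqrt f-1)^2$, so the inner
integral is at most $f\log4\le6(\sqrt f-1)^2$. By \eqref{eq:claim}, the second
term is at most $A\,\cI(f)+4(2B+1)\,\nu[(\sqrt f-1)^2]$. Finally,
$\nu[(\sqrt f-1)^2]=2(1-\nu[\sqrt f])\le2\Var\sqrt f$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\delta=e^{-16(B+1)}$ and $\theta>0$. Suppose that $\cE(\chi)\ge\theta$
whenever $0\le\chi\le1$ and both $\nu(\chi=0)$ and $\nu(\chi=1)$ are at least
$\delta$. Then $\Var\phi\le(96A+2/\theta)\,\cE(\phi)$ for all $\phi$.
\end{lemma}

\begin{proof}
First let $0\le\chi\le1$ with $0<\nu(\chi>0)\le\delta$. Put $u=\nu[\chi^2]$,
$f=u+\chi^2$, and $L=\log(1+1/u)\ge16(B+1)$. The map $y\mapsto\sqrt{u+y^2}$ is
$1$-Lipschitz. Hence \eqref{eq:var} with the constant $u+(\nu_v\chi)^2$,
followed by \eqref{eq:psi}, gives $\cI(f)\le(2+L)\cE(\chi)\le2L\,\cE(\chi)$.
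Since $\psi(1+u,u)\ge L-1$ and $\nu(\chi=1)\le u$, we also have
\[
 \Ent f=\nu[\psi(f,u)]-\psi(2u,u)\ge L\,\nu(\chi=1)-2u .
\]
Substitute these bounds in \eqref{eq:def}, divide by $L$, and use
$u\le\nu(\chi>0)$:
\begin{equation}\label{eq:slice}
 \nu(\chi=1)\le2A\,\cE(\chi)+\tfrac18\nu(\chi>0).
\end{equation}
This also holds when $\chi$ is identically zero.

Next let $\phi\ge0$ with $\nu(\phi>0)\le\delta$. For $i\in\mathbb Z$, put
$\chi_i=\min(1,(2^{-i}\phi-1)_+)$. The functions $2^i\chi_i$ are nondecreasing
in $\phi$ and sum to $\phi$, so $\sum_i4^i\cE(\chi_i)\le\cE(\phi)$. Let
$S=\sum_i4^i\nu(\phi>2^i)$, which is finite. Multiplying \eqref{eq:slice} for
$\chi_i$ by $4^i$ and summing gives $S/4\le2A\,\cE(\phi)+S/8$. Therefore
\begin{equation}\label{eq:small}
 \nu[\phi^2]\le3S\le48A\,\cE(\phi).
\end{equation}

Now let $\phi\ge0$ with $\nu(\phi=0)\ge1/2$, and let $\tau\ge0$ be least with
$\nu(\phi>\tau)\le\delta$. If $\tau>0$, then $\nu(\phi\ge\tau)>\delta$, and the
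hypothesis applies to $\min(1,\phi/\tau)$. In either case
$\tau^2\le\cE(\phi)/\theta$. By \eqref{eq:small},
\[
 \nu[\phi^2]\le2\tau^2+2\nu[(\phi-\tau)_+^2]\le(2/\theta+96A)\,\cE(\phi).
\]
For general $\phi$, subtract a median, apply this to the positive and negative
parts, and use $\cE(\phi_+)+\cE(\phi_-)\le\cE(\phi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

Here $C$ denotes constants that depend only on $A$ and $b$. If $\sigma$ is
constant, ignore all references to $q$.

\paragraph*{Exponential Moments}
Let $\lambda>0$. By Jensen's inequality, $\Ent_ve^{\lambda G}$ is at most the
conditional covariance of $\lambda G$ and $e^{\lambda G}$. With
\eqref{eq:tame}, this gives
\[
 \cI_\mu(e^{\lambda G})\le\sum_{\text{edges}}c_\mu(x,y)\,
 \lambda\big(G(x)-G(y)\big)\big(e^{\lambda G(x)}-e^{\lambda G(y)}\big)
 \le K\lambda^2e^{\lambda b}\mu[e^{\lambda G}].
\]
The derivative of $\lambda^{-1}\log\mu[e^{\lambda G}]$ is
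$\Ent_\mu(e^{\lambda G})/(\lambda^2\mu[e^{\lambda G}])$, which is thus at most
$AKe^{\lambda b}$. Integrating from $0$, and doing the same for $-G$, we obtain
\begin{equation}\label{eq:herbst}
 \mu[e^{\lambda|F|}]\le2\exp(AK\lambda^2e^{\lambda b}).
\end{equation}
Let $Z=\mu[e^F]$. Then $Z$ and $1/Z\le\mu[e^{-F}]$ are at most $e^{CK}$. So
$D_2(\nu\|\mu)=\log(\mu[e^{2F}]/Z^2)$ and $D_2(\mu\|\nu)=\log(Z\mu[e^{-F}])$
are at most $CK$.

\paragraph*{A Defective Inequality}
Let $\rho$ be a strictly positive distribution. On a fixed $v$-edge, let $r$,
$p$, and $p'$ be the conditional laws under $\rho$, $\mu$, and $\nu$, indexed
by $i\in\{0,1\}$.

Suppose that $v\ne q$, and let $\Delta$ be the change in $G$ along the edge.
The ratios $p'_i/p_i$ lie in $[e^{-b},e^b]$ and differ by at most
$e^b|\Delta|$. Hence
\[
 D_2(p'\|p)\le\Var_p(p'/p)\le p_0p_1e^{2b}\Delta^2\le e^{3b}\Delta^2\min_ip'_i .
\]
By \eqref{eq:psi},
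$p'_i\le2r_i+2(\sqrt{r_i}-\sqrt{p'_i})^2\le2r_i+2\KL(r\|p')$. Tameness gives
$\Delta^2\le b^2$ and $\Delta^2\min_ir_i\le r[\kappa_v]$. So \eqref{eq:tri}
yields
\[
 \KL(r\|p)\le(2+2b^2e^{3b})\,\KL(r\|p')+2e^{3b}\,r[\kappa_v].
\]
On a $q$-edge, $|F|$ is constant and $p'_i/p_i\le e^{2|F|}$, so
$\KL(r\|p)\le\KL(r\|p')+2|F|$.

Sum these inequalities over all edges, weighting each edge by its
$\rho$-mass. The left sides sum to $\cI_\mu(\rho/\mu)$, so $\AT(A)$ gives
\[
 \KL(\rho\|\mu)\le C\,\cI_\nu(\rho/\nu)+CK+2A\,\rho[|F|].
\]
By \eqref{eq:dv} and \eqref{eq:herbst}, $4A\,\rho[|F|]\le\KL(\rho\|\mu)+CK$.
We can therefore absorb the last term and obtain
$\KL(\rho\|\mu)\le C\,\cI_\nu(\rho/\nu)+CK$. Also,
$\KL(\rho\|\nu)\le2\KL(\rho\|\mu)+CK$ by \eqref{eq:tri}. By homogeneity and
continuity, $\nu$ satisfies \eqref{eq:def} with constants $A'\le C$ and
$B\le CK$.

\paragraph*{A Spectral Gap}
Let $\delta=e^{-16(B+1)}$, and let $\chi$ be as in the hypothesis of
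Lemma~\ref{lem:gap}. By Cauchy--Schwarz, the sets $\{\chi=0\}$ and
$\{\chi=1\}$ have $\mu$-measure at least
$\beta=\delta^2e^{-D_2(\nu\|\mu)}\ge e^{-CK}$. Put
\[
 \eta=\frac{\beta^2}{8AK}\le\frac\beta2,\qquad
 H=b+\log\frac{\mu[e^{|F|}]}{\eta}\le CK,\qquad
 \zeta=\min\big(1,(H+1-|F|)_+\big).
\]
Markov's inequality gives $\mu(|F|>H-b)\le\eta$. Thus $\chi\zeta$ equals $1$
with $\mu$-probability at least $\beta/2$ and equals $0$ with
$\mu$-probability at least $\beta$. It follows that
$\Var_\mu(\chi\zeta)\ge\beta^2/2$.

On every edge,
\[
 |\chi\zeta(x)-\chi\zeta(y)|\le\min(\zeta(x),\zeta(y))\,|\chi(x)-\chi(y)|
 +|\zeta(x)-\zeta(y)|.
\]
If the minimum is positive, then $\mu\le Ze^{H+1}\nu$ at both endpoints, so
$c_\mu\le Ze^{H+1}c_\nu$ on that edge. Since $|F|=|G-\mu[G]|$, the second term
is at most $|G(x)-G(y)|$, and it vanishes unless $|F|>H-b$ at both endpoints.
Hence $\cE_\mu(\zeta)\le K\eta$ by \eqref{eq:tame}. Altogether,
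\[
 \frac{\beta^2}2\le A\,\cE_\mu(\chi\zeta)
 \le2AZe^{H+1}\cE_\nu(\chi)+2AK\eta
 =2AZe^{H+1}\cE_\nu(\chi)+\frac{\beta^2}4 .
\]
So $\cE_\nu(\chi)\ge e^{-CK}$. Lemma~\ref{lem:gap} now gives
$\Var_\nu\sqrt f\le e^{CK}\cE_\nu(\sqrt f)\le e^{CK}\cI_\nu(f)$, and
Lemma~\ref{lem:rothaus} gives $\AT(e^{CK})$. \qed

\section{Proofs of Convergence Rates}\label{app:proofs}

The square root enters through the following computation.

\begin{lemma}\label{lem:tame}
Let $\gamma$ be a rule with $|w_\gamma|\le\omega$, body length at most $d$,
fan-out at most $\ell\le\infty$, and at most $m_*$ groundings that contain a
query variable. Then $G_\gamma=w_\gamma\,g(N_\gamma)$ is $(\sqrt K,K)$-tame
whenever
\[
 K\ge\omega^2d\max_{1\le m\le m_*}\min(\ell,m)\,\frac{g(m)^2}m .
\]
\end{lemma}

\begin{proof}
Let $\kappa_v(x)$ be the square of the change in $G_\gamma$ when $x_v$ is set
to $0$. It suffices to show that $\sum_v\kappa_v(x)\le K$. Suppose that $x$
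satisfies $m$ groundings that contain a query variable, and that $j_v$ of
these contain $v$. If $m=0$, the sum is zero. Otherwise $j_v\le\min(\ell,m)$
and $\sum_vj_v\le dm$. Since $N_\gamma(x)\ge m$, concavity gives
\[
 0\le g(N_\gamma(x))-g(N_\gamma(x)-j_v)\le g(m)-g(m-j_v)\le j_v\,g(m)/m .
\]
Square this, sum over $v$, and use $\sum_vj_v^2\le\min(\ell,m)\,dm$.
\end{proof}

\subsection{Voting Programs}

Fix an $\omega$-bounded voting program and write $\Lambda=\Lambda(n)$. In this
subsection, $C$ and $c$ denote positive constants that depend only on $\omega$
and $g(1)$. Additive constants can be absorbed into $C\Lambda$ because
$\Lambda\ge g(1)^2$.

Let $G$ be the sum of the two functions $G_\gamma$. Each edge changes at most
one of them, and by at most $\omega$. By Lemma~\ref{lem:tame}, $G$ is
$(\omega,\max(1,2\omega^2\Lambda))$-tame. Let $V'=V\setminus\{Q\}$, and let
$\mu'$ be the product distribution on $\{0,1\}^{V'}$ given by the unary
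weights. If $Q$ is evidence, put $\mu=\mu'$. Otherwise, extend $\mu'$ to a
product distribution $\mu$ by giving $Q$ the unary weight $a_Q+2\mu'[G]$. Then
$\pi\propto e^{\sigma(G-\mu[G])}\mu$, where $\sigma$ is the sign of $Q$.
Theorem~\ref{thm:add} shows that
\begin{equation}\label{eq:votingAT}
 \pi\text{ satisfies }\AT(e^{C\Lambda}),\qquad
 D_2(\pi\|\mu)\le C\Lambda,\qquad D_2(\mu\|\pi)\le C\Lambda .
\end{equation}
Put $p=1/(1+e^{2\omega})$. For $v\in V'$, the marginal probabilities under
$\mu'$ and all Gibbs update probabilities lie in $[p,1-p]$.

To find the leading constant, we compare the sampler with one that ignores the
rules. Fix a starting world. A \emph{schedule} $s$ is a finite sequence of
selected variables. Let $\rho_s$ be the law on $\{0,1\}^{V'}$ after Gibbs
updates along $s$, and let $S\subseteq V'$ be the set that $s$ never selects.
Let $\eta_s$ be the product law in which the variables in $S$ keep their
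starting values and the others have their $\mu'$-marginals.

\begin{lemma}\label{lem:schedule}
Let $s$ consist of $k\ge\frac14n\log n$ independent uniform selections,
followed by any fixed sequence. Then $\E\,\KL(\rho_s\|\eta_s)\le C\Lambda$.
\end{lemma}

\begin{proof}
Fix $s$, and reveal the final values of the variables in $V'\setminus S$ in
the order of their last updates. Given the values revealed so far, the law of
the next one is a mixture of the Gibbs update laws at its last update. By the
chain rule and convexity, $\KL(\rho_s\|\eta_s)$ is at most the sum over $v$ of
the expected relative entropy of that update law from the $\mu'$-marginal
of $v$.

Only $v\in U\cup D$ contribute. We treat $U$; the set $D$ is handled in the
same way. Two Bernoulli laws whose log-odds differ by $\Delta$ have relative
entropy at most $\Delta^2/8$. If $N$ other variables of $U$ are true when $v$
is last updated, then concavity gives $|\Delta|\le\omega\,g(N+1)/(N+1)$, and so
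$\Delta^2\le\omega^2\Lambda/(N+1)$.

Let $M_v$ be the number of distinct variables of $U$ selected up to and
including the last update of $v$. Each of them was set to true at its latest
update with conditional probability at least $p$. Hence $N$ stochastically
dominates $\mathrm{Bin}(M_v-1,p)$, and $\E[1/(N+1)\mid s]\le1/(pM_v)$. It
remains to show that $Y=\sum_{v\in U\setminus S}1/M_v$ has bounded expectation
over $s$.

Let $r_v\le M_v$ be the rank of $v$ in $U$ by time of first selection. These
ranks are distinct, so $Y\le\sum_v1/r_v\le1+\log n$. Put
$j=\lfloor k/2\rfloor$ and $z=e^{-j/n}\le2n^{-1/8}$. By Markov's inequality,
the first $j$ steps select at least half of $U$, except with probability at
most $2z$. Condition on first $j$ steps that do so. The variables selected
after step $j$ have $M_v\ge|U|/2$, so they contribute at most $2$ to $Y$. Each
variable selected in the first $j$ steps now has a fixed rank, and it is never
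selected again with probability at most $z$. Therefore
$\E Y\le2+3z(1+\log n)=O(1)$.
\end{proof}

\begin{theorem}[UB for Voting]
Every $\omega$-bounded voting program has
$\tmix(\eps)\le\frac12n\log n+e^{C\Lambda}n\log(2/\eps)$.
\end{theorem}

\begin{proof}
Let $k=\lceil\frac12n\log n\rceil$. If $Q$ is evidence, let $\tau=k$.
Otherwise, let $\tau$ be the first step after $k$ that selects $Q$. Condition
on $\tau$ and on the selections in steps $k+1,\dots,\tau$. The schedule $s$ up
to time $\tau$ is then as in Lemma~\ref{lem:schedule}, and later selections
remain independent and uniform. Put $\rho'=\E\rho_s$ and $\eta=\E\eta_s$. By
joint convexity, $\KL(\rho'\|\eta)\le C\Lambda$.

Let $\tilde s$ be an independent copy of $s$, with unselected set $\tilde S$.
For $T\subseteq V'$ we have $\Pr(T\subseteq S)\le e^{-k|T|/n}$. As
in~\cite{mp},
\[
 e^{D_2(\eta\|\mu')}
 =\E\,\mu'\Big[\frac{\eta_s}{\mu'}\,\frac{\eta_{\tilde s}}{\mu'}\Big]
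 \le\E\,p^{-|S\cap\tilde S|}
 \le\sum_{T\subseteq V'}p^{-|T|}e^{-2k|T|/n}
 \le\Big(1+\frac1{pn}\Big)^n\le e^{1/p}.
\]
Let $\pi'$ be the marginal of $\pi$ on $V'$. Marginalizing does not increase
$D_2$, so $D_2(\mu'\|\pi')\le C\Lambda$ by \eqref{eq:votingAT}. Two
applications of \eqref{eq:tri} now give $\KL(\rho'\|\pi')\le C\Lambda$.

If $Q$ is a query variable, it has just been resampled at time $\tau$. So in
either case the law $\rho$ of the whole world at time $\tau$ satisfies
$\KL(\rho\|\pi)=\KL(\rho'\|\pi')\le C\Lambda$. By \eqref{eq:decay},
\eqref{eq:votingAT}, and Pinsker's inequality, the conditional law is within
$\eps/2$ of $\pi$ at all times after $\tau+e^{C\Lambda}n\log(2/\eps)$.
Finally, $\tau>k+\lceil n\log(2/\eps)\rceil$ with probability at most
$\eps/2$. Averaging over the conditioning and enlarging $C$ proves the theorem.
\end{proof}

\begin{theorem}[LB for Voting: Every Program]
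If $\Lambda\le n^{1/3}$, every $\omega$-bounded voting program has
$\tmix(\eps)\ge\frac12n\log(n/\Lambda)-C_\eps n$.
\end{theorem}

\begin{proof}
Fix $y>0$, start with all query variables true, and run
$k=\lfloor\frac12n\log(n/\Lambda)-yn\rfloor$ steps to reach a world $X$. For
large $n$ we have $k\ge\frac14n\log n$ and
\[
 a:=\E|S|=|V'|(1-1/n)^k\ge c\,e^y\sqrt{n\Lambda}.
\]
The events $\{v\in S\}$ are pairwise negatively correlated, so
$\Pr(|S|<a/2)\le4/a$ by Chebyshev's inequality.

Let $T(x)=\sum_{v\in V'}(x_v-\mu'[x_v])$ and $T_s=\eta_s[T]\ge p|S|$. Under
any product law, Hoeffding's inequality gives $\E\exp((T-\E T)^2/n)\le3$.
Apply \eqref{eq:dv} to the pair $\rho_s,\eta_s$ and to the pair $\pi,\mu$. By
Lemma~\ref{lem:schedule} and $\KL(\pi\|\mu)\le D_2(\pi\|\mu)\le C\Lambda$,
\[
 \E\,(T(X)-T_s)^2\le Cn\Lambda,\qquad \pi[T^2]\le Cn\Lambda .
\]
So the event $\{T\ge pa/4\}$ has probability at least $1-4/a-Ce^{-2y}$ under
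the law of $X$, and at most $Ce^{-2y}$ under $\pi$. Taking first $y$ and then
$n$ large in terms of $\eps$, $\omega$, and $g(1)$ gives $\tmix(\eps)>k$. The
finitely many smaller $n$ are covered by enlarging $C_\eps$.
\end{proof}

The remaining lower bounds use one bottleneck. A \emph{block} is a
distribution on a sign $\sigma$ and two vectors in $\{0,1\}^m$ that is
proportional to $\exp(\sigma\,(u(N)-u(N')))$, where $N$ and $N'$ count the ones
in the two vectors. Suppose that all increments of $u$ on $\{0,\dots,m\}$ are
at least $\Delta\ge0$, and put $M=\cosh(\Delta/2)^{2m}$.

\begin{lemma}\label{lem:block}
One block, padded to $n$ variables with independent fair bits, has
$\tmix\ge nM/2$. For a fixed block, $\lfloor n/(2m+1)\rfloor$ independent
copies, padded in the same way, have $\tmix\ge(M/2-o(1))\,n\log n$.
\end{lemma}

\begin{proof}
The normalizing constant of the block is $Z=2\cdot4^m\,\E\cosh(u(N)-u(N'))$,
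where $N$ and $N'$ are independent $\mathrm{Bin}(m,1/2)$ variables. Hence
$Z\ge2\cdot4^m\,\E\cosh(\Delta(N-N'))=2\cdot4^mM$. Each of the $4^m$ edges that
flip $\sigma$ has conductance at most $\frac12\sqrt{\pi(x)\pi(y)}=1/(2Z)$.
Their total conductance is thus at most $1/(4M)$, and padding does not change
this total. By symmetry, $\pi(\sigma=1)=1/2$. So the bottleneck ratio $\Phi$
of $\{\sigma=1\}$ is at most $1/(2nM)$. The bound $\tmix\ge1/(4\Phi)$
\cite[Chapter~7]{lp} gives the first claim.

On one block, $\cE(\sigma)\le1/M$ and $\Var\sigma=1$. So the operator
$\sum_v(\mathrm{Id}-\pi_v)$ has an eigenvalue $\lambda\in(0,1/M]$. Normalize an
eigenfunction $\phi$ so that $\max\phi=\max|\phi|=1$. The sum $\Psi$ of $\phi$
over the $r=\lfloor n/(2m+1)\rfloor$ copies is an eigenfunction of $P$ with
eigenvalue $\beta=1-\lambda/n$. It has maximum $r$ and changes by at most $2$
in a step. Wilson's bound (\cite{wilson}; see \cite[Chapter~13]{lp}) states
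that an eigenfunction with eigenvalue $\beta\in(1/2,1)$ and squared one-step
changes at most $R$ forces
\[
 \tmix\ge\frac1{2\log(1/\beta)}\,\log\frac{(1-\beta)\max\Psi^2}{2R}.
\]
With $R=4$, the right side is $(1+o(1))\,n\log n/(2\lambda)$.
\end{proof}

Let $\Delta_j=g(j)-g(j-1)$, a nonincreasing sequence in $[0,1]$. Since
$\sum_{j\le m}j^{-1/2}\le2\sqrt m$, we have
\begin{equation}\label{eq:incr}
 \max_{j\le n}\,j\Delta_j^2\ge\Lambda(n)/4 .
\end{equation}

\begin{theorem}[LB for Voting: Worst Case]\label{thm:lbworst}
Some $\omega$-bounded voting program has
$\tmix\ge\frac n2\exp(\min(\omega,\omega^2)\Lambda/96)$.
\end{theorem}

\begin{proof}
Let $j$ attain the maximum in \eqref{eq:incr}, and put
$m=\min(j,\lfloor(n-1)/2\rfloor)\ge j/4$. Then $m\Delta_m^2\ge\Lambda/16$. Take
$|U|=|D|=m$, rule weights $\omega$ and $-\omega$, and zero unary weights. This
is a padded block with $u=\omega g$ and $\Delta=\omega\Delta_m$. Since
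$\log\cosh y\ge\min(y,y^2)/3$ for $y\ge0$,
\begin{equation}\label{eq:M}
 \log M\ge\min(\omega,\omega^2)\,m\Delta_m^2/6 .
\end{equation}
Now apply Lemma~\ref{lem:block}.
\end{proof}

The three theorems of this subsection prove Proposition~\ref{prop:voting}.

\subsection{Hierarchical Programs}

\begin{theorem}[UB for Hierarchical Programs]\label{thm:ubhier}
Let $K\ge1$. Suppose that a program has hierarchy width at most $h$ and that
every $G_\gamma$ is $(\sqrt K,K)$-tame. Then, for arbitrary unary weights,
$\tmix(\eps)\le Cn\log(n/\eps)$, where $C$ depends only on $h$ and $K$.
\end{theorem}

\begin{proof}
We show by induction on $h$ that all such programs satisfy $\AT(A_h)$, where
$A_h$ depends only on $h$ and $K$. We may take $A_0=1$. Since $\AT$ is
preserved by products, it suffices to treat a connected program with at least
one rule. Choose a rule $\gamma$ whose deletion leaves width at most $h-1$.

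For $a\in\mathbb R$, let $\mu^a$ be the distribution obtained by replacing the
term $\sigma_\gamma G_\gamma$ with $a\sigma_\gamma$. Up to an additive
constant, the new term is a unary weight or zero. So $\mu^a$ satisfies
$\AT(A_{h-1})$ for every $a$. The map $a\mapsto\mu^a[G_\gamma]$ is continuous
and bounded, and therefore has a fixed point $a$. For this $a$,
\[
 \pi\ \propto\ \exp\big(\sigma_\gamma(G_\gamma-\mu^a[G_\gamma])\big)\,\mu^a,
\]
and Theorem~\ref{thm:add} completes the induction.

The initial relative entropy may be arbitrarily large, so we need a warm
start. Let $\mathbf 0$ be the all-false world, and move each term
$\sigma_\gamma G_\gamma(\mathbf 0)$ into the unary weights. This writes
$\pi\propto e^W\mu$, where $\mu$ is a product distribution and
$W=\sum_\gamma\sigma_\gamma(G_\gamma-G_\gamma(\mathbf 0))$. By induction on
the width, each query variable occurs in at most $h$ rules. Hence
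$|W|\le L:=hn\sqrt K$. It follows that $\pi\ge e^{-2L}\mu$, and that every
Gibbs update probability is at most $e^{2L}$ times the corresponding marginal
probability under $\mu$.

With probability at least $1-\eps/2$, the first $\lceil n\log(2n/\eps)\rceil$
steps select every variable. Condition on such a schedule, and let $\rho$ be
the resulting law. Multiplying the bounds for the $n$ last updates gives
$\rho\le e^{2Ln}\mu$, so $\KL(\rho\|\pi)\le2L(n+1)$. By \eqref{eq:decay} and
Pinsker's inequality, a further $Cn\log(n/\eps)$ steps bring the law within
$\eps/2$ of $\pi$.
\end{proof}

By Lemma~\ref{lem:tame}, we can choose $K$ independently of the program if
$\ell<\infty$ and $g(m)=O(\sqrt m)$, and also if $\ell=\infty$ and $g$ is
bounded. This proves the upper bounds in Proposition~\ref{prop:hier}. The next
theorem proves the lower bounds.

\begin{theorem}[LB for Hierarchical Programs]\label{thm:lbhier}
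Fix $\omega>0$, and consider programs of hierarchy width at most $2$ with rule
weights $\pm\omega$ and zero unary weights. The worst-case value of
$\tmix/(n\log n)$ tends to infinity in each of these cases:
\begin{enumerate}
\item[(a)] $g(m)/\sqrt m$ is unbounded, and the body length and fan-out are $1$;
\item[(b)] $g$ is unbounded, the body length is $2$, and the fan-out is
unrestricted.
\end{enumerate}
Moreover, Example~\ref{ex:join} with $m=n$ has $\tmix\ge n^{1+\omega}/8$ under
Ratio.
\end{theorem}

\begin{proof}
Disjoint copies of a two-rule program have width at most $2$. By the second
part of Lemma~\ref{lem:block}, it suffices in each case to find blocks with
arbitrarily large $M$.

In case (a), $m\Delta_m^2$ is unbounded by \eqref{eq:incr}. The voting blocks
with $|U|=|D|=m$ then have unbounded $M$ by \eqref{eq:M}.

In case (b), use the variables $q()$, $\mathit{Pro}()$, and $\mathit{Con}()$ of
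Example~\ref{ex:join}. They form a block with one voter on each side and
increment $\omega g(m)$. So
$M=\cosh^2(\omega g(m)/2)\ge e^{\omega g(m)}/4$, which is unbounded in $m$.
Under Ratio with $m=n$ we have $M\ge n^\omega/4$, and the first part of
Lemma~\ref{lem:block} gives the last claim.
\end{proof}

\end{document}
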